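# Decoupled Magnitude–Direction Descent Needs Angular Step-size Decay for Sublinear Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** AngularMuown trains row magnitudes and unit row directions separately, and lets the angular step size decay relative to the radial one. We analyze this design in online convex optimization with bounded gradients and bounded row norms. Our upper bounds use signed magnitudes and plain gradient steps in place of Muon and Adam. For regular vanishing schedules, the decoupled method has sublinear regret if and only if its angular multiplier tends to zero on average, while standard weight normalization has linear regret. A polynomial multiplier gives regret $O(T^{2/3})$ per row. This is optimal among all deterministic methods whose magnitude optimizer sees only radial gradients and whose direction optimizer sees only tangential gradients, whatever the two optimizers are. The implicit decay caused by stored-norm growth at a fixed learning rate cannot beat $T^{3/4}$. Finally, letting the angular step depend on the magnitude through one scalar factor restores regret $O(\sqrt T)$. All lower bounds use adversarial loss sequences.

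## 1 Introduction

A growing family of optimizers writes each row of a weight matrix as a magnitude times a unit direction and trains the two parts by different rules. The idea goes back to weight normalization (Salimans and Kingma, 2016). Muown (Lion et al., 2026) applies it to language-model pre-training, with Adam on the magnitudes and Muon on the directions.

Hübler et al. (2026) observed that the norm of Muown's stored direction acts as a hidden schedule for the rotation of each row. Their AngularMuown replaces it by a multiplier $\kappa_t$ that slows the direction and leaves the magnitude step $\eta_t$ alone. They report that a decaying $\kappa_t$ beats both a constant multiplier and the hidden schedule. Their theorem concerns the direction alone, at a constant step size, and guarantees stationarity. It leaves open why the two parts of one weight should follow different schedules, and whether splitting them preserves the global guarantees of gradient descent.

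We answer both questions in online convex optimization. Convex bounds for gradient steps predict the effect of schedules in pre-training well (Schaipp et al., 2025). Adam and Muon themselves can fail on convex Lipschitz losses for reasons unrelated to the split (Reddi et al., 2018; Parshakova et al., 2026). We therefore keep the geometry of AngularMuown and use gradient steps for both parts.

> **Algorithm 1: Magnitude–direction descent (one row, one step)**
>
> **Require:** row $w=gu$ with $\|u\|=1$, gradient $q$, radial step $\eta_t$, angular multiplier $\kappa_t$, bound $B$. Put $\theta_t=\eta_t\kappa_t$.
>
> 1. $\lambda\gets\langle q,u\rangle$ and $v\gets q-\lambda u$
> 2. $g\gets\operatorname{clip}_{[-B,B]}(g-\eta_t\lambda)$
> 3. $\alpha\gets\theta_t$ (*explicit step*), or $\alpha\gets\theta_t/(1+\kappa_tg)$ (*corrected step*)
> 4. $u\gets(u-\alpha v)/\|u-\alpha v\|$ and $w\gets gu$

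The explicit step is the counterpart of AngularMuown, since the rotation does not depend on the magnitude. Magnitudes are signed, and line 4 omits the chain-rule factor $g$.

**Contributions.** For $m$ rows, $T$ rounds, and bounded gradients and row norms, we prove the following.

- With the explicit step and regular vanishing schedules, regret is sublinear exactly when $\kappa_t$ tends to zero on average. For the same schedules, the chain-rule step of weight normalization has linear regret (Sections 3.2 and 3.4).
- Every deterministic method that routes radial gradients to the magnitudes and tangential gradients to the directions has regret $\Omega(mT^{2/3})$. The two optimizers may have unlimited memory and may mix rows. Explicit polynomial decay attains this bound, and implicit decay at a fixed learning rate does not (Section 3.3).
- The corrected step attains regret $O(m\sqrt T)$ (Section 3.5). For Lipschitz linear prediction with whitened $n$-dimensional inputs and comparator rows of norm $B$, it retains the guarantee of tuned SGD over learning rates spanning a factor $n/2$ (Section 4).

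## 2 Motivation

Fix one row $w_t=g_tu_t$ and a comparator row $w^\star$. Split the gradient as $q_t=\lambda_tu_t+v_t$ with $v_t\perp u_t$, and put $z_t=\langle u_t,w^\star\rangle$. Then

$$
\langle q_t,w_t-w^\star\rangle=\lambda_t(g_t-z_t)-\langle v_t,w^\star\rangle. \tag{1}
$$

The last term is easy to control. Tangential gradients move $u_t$ and the sphere is bounded, so they must largely cancel over time.

The first term is the regret of the magnitude against $z_t$. This target is not fixed. It is the projection of $w^\star$ on the current direction, and it moves whenever the row rotates. The target moves at speed $\theta_t$ and the magnitude follows at speed $\eta_t$, so we should expect a tracking cost of order $\kappa_t=\theta_t/\eta_t$ per round. Shrinking both steps together leaves this cost unchanged. The next section makes this picture precise.

## 3 Regret of Magnitude–Direction Methods

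### 3.1 From Angular Steps to Regret

Let $m\ge1$ and $n\ge2$. In round $t$ a method plays $\mathbf W_t=\operatorname{Diag}(g_t)\mathbf U_t\in\mathbb R^{m\times n}$, where $\mathbf U_t$ has unit rows. It receives a subgradient $\mathbf G_t$ of a convex loss $\mathcal L_t$ at $\mathbf W_t$. Its regret is

$$
\operatorname{Reg}_T(\mathbf W^\star)=\sum_{t=1}^T\big(\mathcal L_t(\mathbf W_t)-\mathcal L_t(\mathbf W^\star)\big).
$$

For Algorithm 1, the initial magnitudes lie in $[-B,B]$, and the rows of $\mathbf W^\star$ have norms $\rho_i\le B$. We write $\mathcal R_T$ for the worst-case regret when $B=1$ and all rows of $\mathbf G_t$ and $\mathbf W^\star$ have norm at most one. We drop the row index when one row is fixed.

All our upper bounds follow from one inequality.

**Proposition 3.1 (One step).** *Run lines 1, 2 and 4 of Algorithm 1 with any $\alpha_t>0$. For $\|w^\star\|=\rho\le B$,*

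$$
\begin{aligned}
\langle q_t,w_t-w^\star\rangle\le{}&\frac{\|w_t-w^\star\|^2-\|w_{t+1}-w^\star\|^2}{2\eta_t}+\frac{z_{t+1}-z_t}{\theta_t}+\frac{\eta_t\lambda_t^2}{2}+\frac{\rho\alpha_t\|v_t\|^2}{2}\\
&+\Big(\frac1{\alpha_t}-\frac1{\theta_t}-\frac{g_{t+1}}{\eta_t}\Big)(z_{t+1}-z_t).
\end{aligned}\tag{2}
$$

*Moreover,*

$$
|z_{t+1}-z_t|\le\min\Big\{\rho\alpha_t\|v_t\|,\ \alpha_t|\langle v_t,w^\star\rangle|+\tfrac12\rho\alpha_t^2\|v_t\|^2\Big\}. \tag{3}
$$

*Proof.* Let $s=(1+\alpha_t^2\|v_t\|^2)^{1/2}$. Line 4 gives $sz_{t+1}=z_t-\alpha_t\langle v_t,w^\star\rangle$. Since $0\le s-1\le\alpha_t^2\|v_t\|^2/2$ and $|z_{t+1}|\le\rho$, we obtain the second bound in (3) and

$$
-\langle v_t,w^\star\rangle\le\frac{z_{t+1}-z_t}{\alpha_t}+\frac{\rho\alpha_t\|v_t\|^2}{2}. \tag{4}
$$

The first bound in (3) holds because the row turns by the angle $\arctan(\alpha_t\|v_t\|)$.

Clipping does not increase the distance to $z_t\in[-B,B]$, so

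$$
\lambda_t(g_t-z_t)\le\frac{(g_t-z_t)^2-(g_{t+1}-z_t)^2}{2\eta_t}+\frac{\eta_t\lambda_t^2}{2}.
$$

Because $\|w_t-w^\star\|^2=g_t^2-2g_tz_t+\rho^2$, the numerator equals

$$
\|w_t-w^\star\|^2-\|w_{t+1}-w^\star\|^2-2g_{t+1}(z_{t+1}-z_t).
$$

Adding (4) and using (1) proves (2). ∎

We call the last term of (2) the *coupling term*. The other terms either telescope or are the usual variance terms.

### 3.2 Explicit Angular Decay Gives Sublinear Regret

**Theorem 3.2 (Regret guarantee).** *Run Algorithm 1 with the explicit step. Let $\eta_t$ and $\theta_t$ be positive and nonincreasing. They may depend on the row and on the observed gradients. Then*

$$
\operatorname{Reg}_T(\mathbf W^\star)\le\sum_{i=1}^m\left[\frac{2B^2}{\eta_T}+\frac{2\rho_i}{\theta_T}+\sum_{t=1}^T\Big(\frac{\eta_t\lambda_{t,i}^2}{2}+\frac{\rho_i\theta_t\|v_{t,i}\|^2}{2}+B\rho_i\kappa_t\|v_{t,i}\|\Big)\right].
$$

*In particular, $\eta_t=\kappa_t=t^{-1/3}$ gives $\mathcal R_T\le8mT^{2/3}$.*

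The proof is in Appendix A. The guarantee is global and holds from every initial direction, although the parameterization is nonconvex. The term containing $\kappa_t$ has no analogue for Euclidean gradient descent.

### 3.3 The Price of Decoupling

The rate $T^{2/3}$ is worse than the usual $\sqrt T$, and one might hope to repair it with better optimizers for the two parts. This is impossible. Write $\mathbf V_t$ for the matrix with rows $v_{t,i}$, and $\lambda_t\in\mathbb R^m$ for the vector of radial gradients.

**Definition 3.3.** A method is *decoupled* if $g_t$ is a deterministic function of $\lambda_1,\dots,\lambda_{t-1}$ and $\mathbf U_t$ is a deterministic function of $\mathbf V_1,\dots,\mathbf V_{t-1}$. Both functions may depend on $t$ and $T$. The *reaction time* of the direction rule is

$$
\tau_T=\sup\ \frac1m\sum_{i=1}^m\Big\|\sum_{t=1}^sv_{t,i}\Big\|,
$$

where the supremum is over $s\le T$ and all sequences with $v_{t,i}\perp u_{t,i}$ and $\|v_{t,i}\|\le1$.

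Thus $\tau_T$ measures how much tangential gradient can accumulate before the directions turn and cancel it. The definition allows Adam on $\lambda_t$ and Muon on $\mathbf V_t$, with any momentum and any schedules. It excludes rules that pass $g_t$ to the direction optimizer, as the chain rule does. We treat the chain-rule gradient step in Section 3.4.

**Theorem 3.4 (Lower bound).** *There is a universal constant $c_0>0$ such that, for all $m,T\ge1$ and $n\ge2$, every decoupled method satisfies*

$$
\mathcal R_T\ge m\max\Big\{\tau_T,\ \frac{c_0T}{\sqrt{1+\tau_T}}\Big\}.
$$

*Hence $\mathcal R_T=\Omega(mT^{2/3})$, and regret of this order requires $\tau_T=\Theta(T^{2/3})$. Linear losses suffice.*

The proof is in Appendix B. A direction rule that reacts quickly can be steered. The adversary steers it so that $z_t$ correlates with random radial gradients, which the magnitude rule cannot predict. An optimal direction rule must therefore be deliberately slow.

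The trade-off is sharp for every $\tau\in[\sqrt T,T]$. With constant steps $\theta=1/\tau$ and $\eta=\tau^{-1/2}$, summing (4) gives $\tau_T\le3\tau$, and Theorem 3.2 gives $\mathcal R_T=O(m(\tau+T/\sqrt\tau))$.

We can now compare the three regimes distinguished by Hübler et al. (2026). A constant angle models the equilibrium reached under weight decay (Kosson et al., 2024). To model implicit decay, store an unnormalized row $R_t$, put $u_t=R_t/\|R_t\|$, and update $R_{t+1}=R_t-\gamma v_t$. This is the explicit step with $\theta_t=\gamma/\|R_t\|$.

**Corollary 3.5.** *Fix $\theta>0$, $\gamma>0$ and nonzero initial stored rows, and let $T\to\infty$. The best worst-case regret attainable with each direction rule is as in Table 1.*

*Table 1. Regret per row. The lower bounds hold for every magnitude rule allowed by Definition 3.3.*

| Regime | Angular step $\theta_t$ | Lower bound | Upper bound |
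|---|---|---|---|
| Constant angle | $\theta$ | $\Omega(T)$ | $O(T)$ |
| Implicit decay | $\gamma/\lVert R_t\rVert$ | $\Omega(T^{3/4})$ | $O(T^{3/4}\sqrt{\log T})$ |
| Explicit decay | $t^{-2/3}$ | $\Omega(T^{2/3})$ | $O(T^{2/3})$ |

The implicit schedule decays too slowly, and no magnitude optimizer can compensate for it.

### 3.4 Which Angular Steps Can Have Sublinear Regret

We now let the angular step depend on the magnitude:

$$
\alpha_t=\theta_t\,h(g_t),\qquad h>0\text{ on }(0,1). \tag{5}
$$

The explicit step has $h\equiv1$, and the chain rule gives $h(g)=g$. SGD with weight normalization is the case $h(g)=g$ with $\theta_t=\eta_t/\|R_t\|^2$.

Call the step sizes *regular* if $\eta_t$ is prescribed, $\theta_t$ is determined before round $t$, $\eta_t\to0$, $t\eta_t\to\infty$, and for some constant $p$,

$$
\Big|\frac{\eta_{t+1}}{\eta_t}-1\Big|\le\frac pt,\qquad
\Big|\frac{\theta_{t+1}}{\theta_t}-1\Big|\le p\Big(\frac1t+\alpha_t^2\|v_t\|^2\Big). \tag{6}
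$$

Condition (6) holds for power laws. It also holds for the stored-norm schedule of weight normalization whenever it holds for $\eta_t$, since $\|R_{t+1}\|^2=\|R_t\|^2(1+\alpha_t^2\|v_t\|^2)$.

**Theorem 3.6 (Necessary condition).** *Run Algorithm 1 with the step (5), regular step sizes, $B=1$ and initial magnitudes in $(0,1)$. Fix $0<a<b<1$ and put*

$$
D(\kappa)=\frac{\big|1/h(b)-1/h(a)-\kappa(b-a)\big|}{1+\kappa}.
$$

*There is an infinite sequence of linear losses, with gradients of norm at most one, and a comparator of norm one such that*

$$
\operatorname{Reg}_T(\mathbf W^\star)\ge\frac{\min\{1,h(a),h(b)\}}{48}\sum_{t=1}^TD(\kappa_t)-o(T).
$$

The construction in Appendix C keeps the magnitudes inside $(0,1)$. The result therefore does not depend on how an implementation handles signs or clipping.

**Corollary 3.7.** *Under the assumptions of Theorem 3.6:*

1. *For $h\equiv1$, suppose also that $\eta_t,\theta_t$ are prescribed and nonincreasing, $\kappa_t\le1$ and $t\theta_t\to\infty$. Then $\mathcal R_T=o(T)$ if and only if $\frac1T\sum_{t\le T}\kappa_t\to0$.*
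2. *For $h(g)=g$, we have $\mathcal R_T=\Omega(T)$. This includes SGD with weight normalization.*
3. *If $\kappa_t$ is prescribed and $\mathcal R_T=o(T)$, there are constants $A,\kappa_\infty\ge0$ such that $1/h(g)=A+\kappa_\infty g$ on $(0,1)$ and $\frac1T\sum_{t\le T}|\kappa_t-\kappa_\infty|/(1+\kappa_t)\to0$.*

Part 3 leaves one family of candidates. At one end, $A=0$, lies Euclidean gradient descent written to first order in polar coordinates. At the other end, $\kappa_\infty=0$, lies the design of AngularMuown: a rotation independent of the magnitude, with a vanishing multiplier.

### 3.5 The Corrected Step

The interior of this family is the corrected step. It satisfies $1/\alpha_t=1/\theta_t+g_{t+1}/\eta_t$, so the coupling term vanishes identically.

**Theorem 3.8.** *Run Algorithm 1 with the corrected step, positive nonincreasing $\eta_t,\theta_t$, and $B\kappa_t\le1/2$. Then*

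$$
\operatorname{Reg}_T(\mathbf W^\star)\le\sum_{i=1}^m\left[\frac{2B^2}{\eta_T}+\frac{2\rho_i}{\theta_T}+\sum_{t=1}^T\Big(\frac{\eta_t\lambda_{t,i}^2}{2}+\rho_i\theta_t\|v_{t,i}\|^2\Big)\right].
$$

*In particular, $\eta_t=t^{-1/2}$ and $\kappa_t=1/2$ give $\mathcal R_T\le8m\sqrt T$.*

The correction needs no extra state. It escapes Theorem 3.4 by passing one scalar per row from the magnitude to the direction.

## 4 Consequences for Step-size Tuning

**Learning-rate stability.** In both regret bounds, the variance term of $\eta_t$ involves only one coordinate of the gradient. The remaining coordinates are paid for by $\theta_t$, whose best order does not depend on the comparator.

**Corollary 4.1.** *Let $\mathbf G_t$ be conditionally unbiased stochastic subgradients of a convex function $f$. Suppose each row satisfies, conditionally on the past, $\mathbb E\|q\|^2\le\sigma^2$ and $\mathbb E\langle q,e\rangle^2\le\sigma_\parallel^2$ for all unit vectors $e$. Start from $g_1=0$, and use $\theta=1/(\sigma\sqrt T)$ and any constant $\eta\ge2B\theta$. With the corrected step, the average iterate satisfies*

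$$
\mathbb Ef(\overline{\mathbf W})-f(\mathbf W^\star)\le\frac{13\sigma}{4\sqrt T}\sum_{i=1}^m\rho_i+\frac{m\eta\sigma_\parallel^2}{2}.
$$

*With the explicit step, the same bound holds with the additional term $2B\kappa\sigma_\parallel\sum_i\rho_i$.*

For example, let $f(\mathbf W)=\mathbb E\,\ell(\mathbf Wx,y)$, where $\mathbb Exx^\top\preceq I_n$ and $\ell$ is convex in its first argument, with partial derivatives in $[-1,1]$. Cross-entropy is such a loss. We may take $\sigma^2=n$ and $\sigma_\parallel=1$. If all $\rho_i=B$, the corrected step has error $O(mB\sqrt{n/T})$ throughout the range

$$
\frac{2B}{\sqrt{nT}}\le\eta\le B\sqrt{\frac nT}.
$$

The standard SGD bound $mB^2/(2\eta T)+m\eta n/2$ has this order only near the left endpoint. The explicit step has the same guarantee on the part of the range where $\eta\ge B/n$, which is nonempty for $T\le n^3$. In this example, decoupling costs at most a constant factor until the horizon is cubic in the width.

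**Harmonic decay.** Hübler et al. (2026) use a constant radial step during the stable phase, with $\kappa_t=1/(1+ct)$ after warm-up. Under strong convexity, this schedule makes all angular and coupling terms logarithmic.

**Corollary 4.2.** *Use the explicit step with $B=1$, constant $\eta$ and $\kappa_t=1/(1+ct)$, where $c>0$. Let the losses be $\mu$-strongly convex in the Frobenius norm, with gradient rows of norm at most one. Suppose the magnitudes stay nonnegative along the run, and every nonzero row of $\mathbf W^\star$ has norm at least $4c/(\eta\mu)$. Then*

$$
\operatorname{Reg}_T(\mathbf W^\star)\le m\Big[\frac{4+2c}{\eta}+\frac{2+\eta}{2c}\log(1+cT)\Big]+\frac\eta2\sum_{t,i}\lambda_{t,i}^2.
$$

Only the radial variance term can grow linearly in $T$.

## 5 Related Work

**Weight normalization and angular schedules.** Kohler et al. (2019) and Wu et al. (2020) prove convergence of length–direction methods on specific problems, including halfspace learning and least squares. Lion et al. (2026) and Hübler et al. (2026) prove stationarity bounds. Hägele et al. (2026) develop a closely related decoupled optimizer, and Graldi et al. (2026) study rotational schedules on the sphere. We are not aware of an earlier regret bound for unit directions with learned magnitudes, or of a lower bound for decoupled methods as a class.

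**Magnitude–direction reductions.** Cutkosky and Orabona (2018) combine a scalar learner with a direction learner and obtain regret $\widetilde O(\sqrt T)$. Their direction lies in the unit ball and receives the full gradient, so their method is outside Definition 3.3. For positive magnitudes, the potential in (2) is the Bregman divergence of $\|w\|^2/(2\eta)+\|w\|/\theta$. The corrected step is thus a polar-coordinate relative of dual averaging with a group penalty (Xiao, 2010). Radial potentials with separate parallel and orthogonal variance terms appear in McMahan and Orabona (2014).

**Reparameterization and moving comparators.** Ghai et al. (2022) bound the regret of reparameterized gradient descent under a compatibility condition. Barakat et al. (2026) obtain the optimal rate under Hessian compatibility, and show that linear regret can occur without it by steering the iterates around a square. Theorem 3.6 adapts their loop to two different time scales. Theorem 3.2 shows that, for this parameterization, separating the time scales removes the obstruction. Its radial part is the moving-comparator argument of Zinkevich (2003). The random blocks in Theorem 3.4 follow the dynamic-regret lower bound of Zhang et al. (2018). Here the comparator is fixed, and the adversary must create the moving target by steering an unknown direction optimizer.

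## 6 Conclusion and Limitations

A decoupled magnitude has to track a target that moves with the direction. In online convex optimization this forces angular decay for regular gradient steps, and limits every deterministic decoupled method to regret $T^{2/3}$ per row. Explicit decay attains the limit, and a scalar correction to the angular step removes it.

The upper bounds do not cover Muon or Adam updates. They use clipped, signed magnitudes, and the direction step agrees with the chain rule up to a positive factor only while the magnitude is positive. The lower bounds are adversarial, so they do not show that decay is necessary for independent samples from a fixed distribution. Randomized decoupled methods remain open. We have not tested the corrected step in training.

## Appendix A Proofs of the Upper Bounds

By convexity, the regret is at most the sum of (1) over rounds and rows. We work with one row and use the following summation by parts.

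**Lemma A.1.** *If $0\le a_t\le M$ and $\gamma_t>0$ is nonincreasing, then*

$$
\sum_{t=1}^T\frac{a_t-a_{t+1}}{\gamma_t}\le\frac{a_1}{\gamma_1}+\sum_{t=2}^Ta_t\Big(\frac1{\gamma_t}-\frac1{\gamma_{t-1}}\Big)\le\frac M{\gamma_T}.
$$

*Proof.* Collect the coefficient of each $a_t$ and drop $-a_{T+1}/\gamma_T$. The remaining coefficients are nonnegative and sum to $1/\gamma_T$. ∎

*Proof of Theorems 3.2 and 3.8.* Apply Lemma A.1 to $\|w_t-w^\star\|^2/2\in[0,2B^2]$ with weights $\eta_t$, and to $\rho-z_t\in[0,2\rho]$ with weights $\theta_t$. The first two terms of (2) then sum to at most $2B^2/\eta_T+2\rho/\theta_T$.

For the explicit step, the coupling term is $-g_{t+1}(z_{t+1}-z_t)/\eta_t$. By (3) it is at most $B\rho\kappa_t\|v_t\|$. For the corrected step it is zero, and $B\kappa_t\le1/2$ gives $0<\alpha_t\le2\theta_t$. This proves both general bounds. The stated rates follow from $\sum_{t\le T}t^{-\beta}\le T^{1-\beta}/(1-\beta)$ for $0<\beta<1$. ∎

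*Proof of Corollary 4.1.* With constant $\eta$ and $w_1=0$, the first term of (2) sums to at most $\rho^2/(2\eta)\le\rho/(4\theta)$. Since $u_t$ is determined by the past, $\mathbb E\lambda_t^2\le\sigma_\parallel^2$. For the corrected step, the expected sum of (2) is therefore at most

$$
\frac{\rho}{4\theta}+\frac{2\rho}{\theta}+\frac{\eta\sigma_\parallel^2T}{2}+\rho\theta\sigma^2T=\frac{13}{4}\rho\sigma\sqrt T+\frac{\eta\sigma_\parallel^2T}{2}.
$$

For the explicit step, the second bound in (3) and $B\kappa\le1/2$ show that the last two terms of (2) total at most $\rho\theta\|v_t\|^2+B\kappa|\langle v_t,w^\star\rangle|$. Also,

$$
\mathbb E|\langle v_t,w^\star\rangle|\le\mathbb E|\langle q_t,w^\star\rangle|+\rho\,\mathbb E|\lambda_t|\le2\rho\sigma_\parallel.
$$

Sum over rows, divide by $T$, and use unbiasedness and Jensen's inequality. ∎

*Proof of Corollary 4.2.* Strong convexity lets us subtract $\frac\mu2\|w_t-w^\star\|^2$ from (2). Put $a_t=\rho-z_t$. We claim that

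$$
\|w_t-w^\star\|^2=g_t^2-2g_tz_t+\rho^2\ge\rho a_t/2.
$$

If $z_t\ge0$, the middle expression is at least $\rho^2-z_t^2\ge\rho a_t$. If $z_t<0$, it is at least $\rho^2\ge\rho a_t/2$, because $g_t\ge0$.

Now $1/\theta_t-1/\theta_{t-1}=c/\eta\le\mu\rho/4$ for every nonzero comparator row, and $a_t=0$ for a zero row. Strong convexity therefore absorbs every term with $t\ge2$ in the middle expression of Lemma A.1. The first two terms of (2) leave at most $2/\eta+2(1+c)/\eta$. The last two terms total at most $(1+\eta/2)\sum_t\kappa_t$, and $\sum_{t\le T}\kappa_t\le c^{-1}\log(1+cT)$. ∎

## Appendix B Proof of Theorem 3.4

We use Sudakov minoration for random signs (Talagrand, 2021, Theorem 6.4.1).

**Lemma B.1.** *There is a universal $c_1>0$ with the following property. Let $x^1,\dots,x^N\in[-1,1]^d$ have pairwise Euclidean distances at least $\Delta$, and let $\varepsilon$ be uniform on $\{-1,1\}^d$. Then*

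$$
\mathbb E\max_j\langle\varepsilon,x^j\rangle\ge c_1\min\{\Delta\sqrt{\log N},\ \Delta^2\}.
$$

We also need a set $\mathcal C\subseteq\{1,2\}^m$ with $|\mathcal C|\ge e^{m/8}$ whose elements differ pairwise in at least $m/4$ positions. A greedy choice gives one. Indeed, by Hoeffding's inequality, each chosen element excludes at most $2^me^{-m/8}$ points.

*Proof of Theorem 3.4.* Write $\tau=\tau_T$. All losses below are linear.

**Step 1: tangential gradients.** Play any sequence admissible in Definition 3.3 up to time $s$, and zero gradients afterwards. The method has loss zero. The best comparator has loss $-\sum_i\|\sum_{t\le s}v_{t,i}\|$. Hence $\mathcal R_T\ge m\tau$.

Put $k=\lfloor256\tau\rfloor+1$. If $k>T$, then $\tau\ge T/256$ and the theorem follows. Assume $k\le T$. Divide time into $\lfloor T/k\rfloor$ blocks of length $k$, with zero gradients in the remaining rounds.

**Step 2: steering the directions.** Fix the history before a block. For $\omega\in\mathcal C$, consider the continuation in which row $i$ receives

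$$
v_{t,i}=\tfrac12\big(e_{\omega_i}-\langle e_{\omega_i},u_{t,i}\rangle u_{t,i}\big)
$$

throughout the block, where $e_1,e_2$ are the first two coordinate vectors. Let $u^\omega_{t,i}$ be the resulting directions. They depend on $\omega$ and on earlier tangential gradients, but not on any radial gradient.

Apply the definition of $\tau$ at both ends of the block. With $t$ ranging over the block,

$$
\sum_{t,i}\big(1-\langle u^\omega_{t,i},e_{\omega_i}\rangle^2\big)=2\sum_i\Big\langle\sum_tv_{t,i},\,e_{\omega_i}\Big\rangle\le4m\tau. \tag{7}
$$

Define $x^\omega,y^\omega\in[-1,1]^{km}$ by $x^\omega_{t,i}=\langle u^\omega_{t,i},e_1\rangle$ and $y^\omega_{t,i}=\mathbf 1\{\omega_i=1\}$. For both values of $\omega_i$,

$$
\big(|x^\omega_{t,i}|-y^\omega_{t,i}\big)^2\le1-\langle u^\omega_{t,i},e_{\omega_i}\rangle^2.
$$

By (7), the vector of absolute values of $x^\omega$ is within distance $2\sqrt{m\tau}$ of $y^\omega$. For distinct $\omega,\omega'\in\mathcal C$, it follows that

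$$
\|x^\omega-x^{\omega'}\|\ge\|y^\omega-y^{\omega'}\|-4\sqrt{m\tau}\ge\tfrac12\sqrt{km}-\tfrac14\sqrt{km}=\tfrac14\sqrt{km}.
$$

Lemma B.1 now gives a universal $c_2>0$ such that

$$
\mathbb E\max_{\omega\in\mathcal C}\langle\varepsilon,x^\omega\rangle\ge c_2m\sqrt k. \tag{8}
$$

**Step 3: choosing the losses.** At the start of each block, draw fresh independent signs $\varepsilon_{t,i}$. Choose $\omega$ maximizing $\langle\varepsilon,x^\omega\rangle$. Play its tangential gradients together with the radial gradients $\lambda_{t,i}=-\varepsilon_{t,i}/2$. Every gradient row has norm at most one. The vectors $x^\omega$ are independent of the current block's signs, so (8) applies conditionally on the previous blocks.

Let every row of $\mathbf W^\star$ equal $e_1$. By (1),

$$
\operatorname{Reg}_T(\mathbf W^\star)=\sum_{t,i}\lambda_{t,i}g_{t,i}+\frac12\sum_{\text{blocks}}\max_{\omega\in\mathcal C}\langle\varepsilon,x^\omega\rangle-\sum_{t,i}\langle v_{t,i},e_1\rangle.
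$$

The first sum has mean zero, because $g_t$ depends only on signs from earlier rounds. The last sum is at most $m\tau$. Since there are at least $T/(2k)$ blocks, some choice of signs gives

$$
\mathcal R_T\ge\frac{c_2mT}{4\sqrt k}-m\tau.
$$

Adding $\mathcal R_T\ge m\tau$ yields $\mathcal R_T\ge c_2mT/(8\sqrt k)$. As $k\le256(1+\tau)$, this proves the displayed inequality of the theorem. Its two branches balance at $\tau$ of order $T^{2/3}$, which gives the remaining claims. ∎

*Proof of Corollary 3.5.* For a constant $\theta$, a unit tangential gradient rotates a row by $\phi=\arctan\theta$. Move each row back and forth between two directions at angle $\phi$. Every round trip adds the same vector, of norm $2\sin(\phi/2)$, to its gradient sum. Hence $\tau_T\ge(T-1)\sin(\phi/2)$. The bound $O(T)$ holds for any magnitudes in $[-1,1]$.

For the implicit rule, $\|R_{t+1}\|^2=\|R_t\|^2+\gamma^2\|v_t\|^2$. Thus

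$$
\Big\|\sum_{t\le s}v_t\Big\|=\frac{\|R_1-R_{s+1}\|}{\gamma}\le\sqrt T+\frac{2\|R_1\|}{\gamma},
$$

and Theorem 3.4 gives $\mathcal R_T=\Omega(mT^{3/4})$.

For the upper bound, $\theta_t$ is nonincreasing and $1/\theta_T=O(\sqrt T)$. Moreover,

$$
\sum_{t\le T}\log(1+\theta_t^2\|v_t\|^2)=\log\frac{\|R_{T+1}\|^2}{\|R_1\|^2}=O(\log T).
$$

Since $\theta_t\|v_t\|\le\theta_1$, this gives $\sum_t\theta_t^2\|v_t\|^2=O(\log T)$. By Cauchy–Schwarz, $\sum_t\theta_t\|v_t\|=O(\sqrt{T\log T})$. Theorem 3.2 with $\eta_t=t^{-1/4}$ gives the stated rate.

The last row of the table follows from Theorems 3.2 and 3.4. ∎

## Appendix C Proof of Theorem 3.6

*Proof of Theorem 3.6.* Give zero gradients to all rows but the first, and set the other comparator rows to zero. Choose coordinates with $u_1=e_2$, and take $w^\star=e_1$. We keep $u=\sin\phi\,e_1+\cos\phi\,e_2$, so that $z=\sin\phi$. Put $u'=\cos\phi\,e_1-\sin\phi\,e_2$.

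**Step 1: two exact moves.** The gradient $q_t=-(\Delta g/\eta_t)u_t$ changes the magnitude by $\Delta g$ and leaves the direction fixed. Its regret is

$$
-\frac{\Delta g\,(g_t-z_t)}{\eta_t}. \tag{9}
$$

The gradient $q_t=-\tan(\Delta\phi)\,u_t'/(\theta_th(g_t))$ changes $\phi$ by $\Delta\phi$ and leaves the magnitude fixed. Its regret is

$$
\frac{\tan(\Delta\phi)\cos\phi_t}{\theta_th(g_t)}. \tag{10}
$$

Since $\sum_t\eta_t=\infty$, finitely many radial moves with $\|q_t\|\le1$ bring the magnitude to $a$. We then play zero gradients until a sufficiently late time. From then on, we play consecutive loops that start and end at $(g,\phi)=(a,0)$.

**Step 2: one loop.** Suppose a loop starts at time $s$. Write $\eta,\theta,\kappa$ for the values at that time, and put

$$
N=\lceil2/\eta\rceil,\qquad\delta_0=\tfrac12\min\{1,h(a),h(b)\},\qquad\delta=\delta_0\min\{1,\kappa\}.
$$

The loop traverses the boundary of $[a,b]\times[0,\delta]$ in the $(g,\phi)$ plane, using $N$ equal moves on each side. All $o(\cdot)$ terms below refer to $s\to\infty$.

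We have $|\Delta g|\le\eta/2$ and $|\tan\Delta\phi|\le2\delta/N\le\delta_0\min\{\eta,\theta\}$. In particular, $\alpha_t\|v_t\|\le\eta$ throughout the loop. Since $N/s\to0$ and $N\eta^2\to0$, condition (6) gives

$$
\eta_t=(1+o(1))\eta,\qquad\theta_t=(1+o(1))\theta
$$

uniformly over the loop. Every gradient therefore has norm at most $\frac12+o(1)$, and so at most one.

Replacing $\eta_t$ by $\eta$ changes (9) by $o(1)$. Also, $\tan(\Delta\phi)\cos\phi_t=z_{t+1}-z_t+O((\Delta\phi)^2)$ and $(\Delta\phi)^2/\theta\le\eta$. Hence (10) equals $(z_{t+1}-z_t)/(\theta h(g_t))+o(1)$.

**Step 3: the regret of a loop.** First take the order

$$
(a,0)\to(b,0)\to(b,\delta)\to(a,\delta)\to(a,0).
$$

The loop is closed, so $-\sum g_t\Delta g=\frac12\sum(\Delta g)^2\ge0$. Furthermore, $\sum z_t\Delta g=-(b-a)\sin\delta$. Up to $o(N)$, the two angular sides contribute $\sin\delta\,(1/h(b)-1/h(a))/\theta$. The total regret is thus at least

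$$
\frac{\sin\delta}{\theta}\Big(\frac1{h(b)}-\frac1{h(a)}-\kappa(b-a)\Big)-o(N).
$$

Reversing the orientation changes the sign of the leading term. Choose the orientation that makes it nonnegative. Since $\sin\delta\ge\delta/2$ and $1/\eta\ge N/3$,

$$
\frac{\sin\delta}{\theta}\ge\frac{\delta_0}{2\eta\max\{1,\kappa\}}\ge\frac{\delta_0N}{6(1+\kappa)}.
$$

The loop has $4N$ rounds, and its regret is at least $(\delta_0/24)\cdot4N\,D(\kappa)-o(N)$.

**Step 4: summing over loops.** The function $D$ is bounded and Lipschitz in $\log\kappa$. Hence $D(\kappa_t)=D(\kappa)+o(1)$ within a loop. The initial phase has finite length. A loop left unfinished at time $T$ has $O(1/\eta_s)=o(T)$ rounds, each with regret at least $-2$. Summing over the completed loops proves the theorem. ∎

*Proof of Corollary 3.7.* For part 1, $D(\kappa)=(b-a)\kappa/(1+\kappa)\ge(b-a)\kappa/2$ when $\kappa\le1$, which proves necessity. Sufficiency follows from Theorem 3.2, since $1/\eta_T\le1/\theta_T=o(T)$ and $\theta_t\le\eta_t\to0$.

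For part 2, $ab<1$ gives

$$
D(\kappa)=(b-a)\frac{1/(ab)+\kappa}{1+\kappa}\ge b-a\qquad\text{for all }\kappa\ge0.
$$

For part 3, let $d_{ab}=(1/h(b)-1/h(a))/(b-a)$. Sublinear regret implies

$$
\frac1T\sum_{t\le T}\frac{|d_{ab}-\kappa_t|}{1+\kappa_t}\to0\qquad\text{for every }a<b.
$$

For $d<0$, the function $|d-\kappa|/(1+\kappa)$ has a positive infimum over $\kappa\ge0$. For $d\ne d'$, so does $(|d-\kappa|+|d'-\kappa|)/(1+\kappa)$. Hence all slopes $d_{ab}$ equal one number $\kappa_\infty\ge0$, and $1/h$ is affine. Its intercept is nonnegative because $h>0$ on $(0,1)$. ∎
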